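\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Proof of the Recursive Decoding Threshold\\
for Reed-Muller Codes of Fixed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dumer and Shabunov: for long Reed-Muller
codes of fixed rate $R\in(0,1)$ and distance $d$, hard-decision recursive
decoding that stops at the first-order codes has error-correcting threshold
$(d\ln d)/2$. One induction compares each symbol computed by the decoder with
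a list of independent binary votes, so that no ordering of the decoding paths
is needed. The proof covers both the exact decoder, which is given the error
rate of the channel, and the simplified decoder, which is not.
\end{abstract}

\section{Introduction}

Let $\RM{m}{r}$ denote the Reed-Muller (RM) code of order $r$ in $m$ variables.
It has length $n=2^m$, dimension $k=\sum_{i\le r}\binom{m}{i}$, and distance
$d=2^{m-r}$. Our aim is to find, by an argument as elementary as possible, how
many random errors are corrected by \textit{recursive decoding} of these codes.

A decoder for a sequence of codes is said to achieve the \textit{threshold}
$\delta$ if, for every fixed $\epsilon>0$, the fraction of uncorrected patterns
among those of weight $(1-\epsilon)\delta$ tends to zero. Bounded-distance
decoding gives $\delta=d/2$. For RM codes of fixed rate, Reed's
\textit{majority algorithm} \cite{ree} gives $\delta=(d\ln d)/4$, as shown by
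Krichevskiy \cite{kri}.

The recursive algorithm $\Phi_r^m$ has complexity $O(n\log n)$. Its main
asymptotic property, Theorem 4.4 of Dumer and Shabunov \cite{ds}, is that for
codes of fixed rate it achieves the threshold
\begin{equation}
\delta=(d\ln d)/2. \label{thr}
\end{equation}
Dumer \cite[Theorem 4]{d99} had announced this in a more precise form, with all
weights up to $d(\ln d-\ln 2m)/2$. Neither paper includes a proof. The journal
treatment is \cite{ds06}; see also \cite{d06,bd}.

The established method of analysis, described in \cite{d04,d17}, looks for the
\textit{weakest paths} of the recursion. One proves an inequality between the
moments on two paths that differ by an exchange of adjacent steps, repeats the
exchange until an extremal path is reached, and then estimates the error rate
on that path. For codes of fixed order, \cite{d04} does this with variances and
a Gaussian approximation. Codes of fixed rate have too many paths for that
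second-order analysis, and stronger comparisons are needed. For exact
recalculations, an ordering of exponential moments is given in
\cite[Lemma 3]{d17}, and an ordering by channel degradation is known from the
theory of polar codes \cite{bdot,sch}.

The proof below treats all paths at once. To each intermediate symbol we attach
a list of binary \textit{votes}. One step of the recursion multiplies two lists
term by term, and the other joins them. The votes remain independent, so only
their number and their common mean have to be tracked. On a binary symmetric
channel with error rate $p<1/2$, this bounds the block error probability by
\[
2n\left(1-(1-2p)^{2^r}\right)^{d/2}
\]
for all $1\le r<m$, and (\ref{thr}) follows in the precise form of \cite{d99}.
The same lists serve both versions of the decoder found in \cite{ds}: the exact
one, which uses $p$ to compute posterior probabilities, and the simplified one,
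which does not use $p$. Apart from textbook facts on RM codes and probability,
we quote only Stirling's bound for a binomial coefficient. The estimates of
\cite{ds} for Gaussian channels are not considered here.

The ingredients have earlier sources. The votes are Reed's disjoint check sums
\cite{ree}. The channels $W_\xi$ below, and the use of their Bhattacharyya
parameters, are due to Ar\i kan \cite{ari}. Part (i) of Lemma \ref{votes} is an
extreme case of the ordering in \cite{bdot,sch}; our point is that this case
suffices and has a direct proof of a few lines. Averaging over rearrangements
and then applying Jensen's inequality is Hoeffding's device for $U$-statistics
\cite[Section 5]{hoe}. The union bound at the end nodes is standard; see
\cite{frl} for a recent use with a related decoder.

Sections 2 and 3 recall the codes and the decoder. Section 4 contains the
proof. Section 5 adds a converse and two remarks, none of which is needed for
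(\ref{thr}).

\section{Recursive structure}

We write binary symbols as $\pm1$, operate on vectors componentwise, and assume
that $1\le r<m$. By the Plotkin construction \cite[Chapter 13]{MS}, the words
of $\RM{m}{r}$ are the vectors
\[
\bc=(\bu,\bu\bv),\qquad \bv\in\RM{m-1}{r-1},\quad \bu\in\RM{m-1}{r}.
\]
Passing from $\bc$ to $\bv$ is a \textit{left step}, and passing to $\bu$ is a
\textit{right step}. The splitting continues until it reaches an \textit{end
code}, which is a biorthogonal code $\RM{g}{1}$ or a full space $\RM{h}{h}$. A
sequence of steps is a \textit{path} $\xi$, and $\bc(\xi)$ denotes the word
obtained from $\bc$ along it. A path with $a$ left steps and $b$ right steps
leads to the code $\RM{m-a-b}{r-a}$, which has distance $d/2^b$.

With an end code of length $l$ we associate some \textit{test sets} $S$ of
positions. For a biorthogonal code, these are the $2l-1$ nonempty sets on which
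one of its codewords equals $-1$. For a full space, they are the $l$
singletons. For every end path $\xi$ and each of its test sets, we have
\begin{equation}
a\le r-1,\qquad 2^b|S|\ge d. \label{ab}
\end{equation}
Each splitting preserves the total length, so the lengths $l$ add up to $n$
over all end paths. Hence there are fewer than $2n$ pairs $(\xi,S)$.

\section{Decoding techniques}

The decoder receives $\bx=\bc\be$, where the error pattern $\be\in\{\pm1\}^n$
equals $-1$ in the erroneous positions. On the binary symmetric channel
BSC$(p)$ with $0<p<1/2$, the symbols $e_i$ are independent and have mean
\[
\theta=1-2p.
\]
The decoder works with a real vector $\by$, whose halves are denoted $\by'$ and
$\by''$. Its two versions are specified by the following table.
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{l|c|c|c}
 & \text{initial }\by & f(y',y'') & \rho(y)\\ \hline
\text{exact} & \theta\bx & \dfrac{y'+y''}{1+y'y''} & \ln\dfrac{1+y}{1-y}\\
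\text{simplified} & \bx & \dfrac{y'+y''}{2} & y
\end{array}
\]
\[
\boxed{
\begin{array}{l}
\text{Algorithm }\Phi_r^m(\by).\\
\text{1. On an end code, return a codeword }\hat\bc\text{ maximizing }
\sum_i\hat c_i\,\rho(y_i).\\
\text{2. Otherwise, compute }\hat\bv=\Phi_{r-1}^{m-1}(\by'\by''),\\
\quad\text{then }\hat\bu=\Phi_r^{m-1}\bigl(f(\by',\hat\bv\by'')\bigr),
\text{ and return }(\hat\bu,\hat\bu\hat\bv).
\end{array}}
\]
The exact version is that of \cite[Section 3]{ds}, with a posterior probability
written as $(1+y)/2$; Step 1 is then maximum-likelihood
decoding.\footnote{The display of $\Phi_r^m$ in \cite{ds} prints $\Psi$ in the
two recursive calls. We read $\Phi$, in agreement with the text there and with
\cite{d04}.} The simplified version is that of \cite{d04}. It coincides with
the sum and product rules of \cite[Section 4]{ds} up to positive factors, which
change no decision.

We say that $\be$ is \textit{corrected} if the decoder returns $\bc$ for every
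transmitted $\bc$, however ties are broken. Let $\by(\xi)$ be the vector
computed along the path $\xi$ when $\bx=\be$ and every $\hat\bv$ is replaced by
the all-ones vector. Thus $\by(\xi)$ depends on $\be$ alone. The next lemma is
the usual reduction to the first wrong decision; compare \cite[Lemma 8]{d04}.

\begin{lemma}\label{genie}
In either version, $\be$ is corrected if
\begin{equation}
\sum_{i\in S}\rho(y_i(\xi))>0\quad\text{for all pairs }(\xi,S). \label{good}
\end{equation}
\end{lemma}

\begin{proof}
For any signs $u,v$, we have
\begin{equation}
(uy')(uvy'')=v\,y'y'',\qquad f(uy',uy'')=u\,f(y',y''). \label{sym}
\end{equation}
So, as long as all decisions have been right, the decoder holds the vector
$\bc(\xi)\by(\xi)$ after the path $\xi$. Since $\rho$ is odd, (\ref{good})
makes $\bc(\xi)$ the unique maximizer in Step 1. Thus the next decision is also
right.
\end{proof}

\section{Analysis of algorithm $\Phi_r^m$}

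On BSC$(p)$, the components $y_i(\xi)$ of one vector $\by(\xi)$ are obtained by
applying the same function to disjoint parts of $\be$. They are therefore
independent and identically distributed, and it is enough to study one of them.

We do so by means of a channel $W_\xi$ with inputs $\pm1$. For the empty path,
it is BSC$(p)$. A step replaces a channel $W$ by one that uses $W$ twice,
independently, and outputs both results $\omega=(\omega',\omega'')$:

$\bullet$ after a left step, the input $v$ is sent as $(u,uv)$, where $u$ is a
uniformly random sign;

$\bullet$ after a right step, the input $u$ is sent as $(u,u)$.

\noindent Define a number $y(\omega)$ as the decoder does. For the empty path,
it is $\theta\omega$ or $\omega$, according to the version. After a left step
it is $y(\omega')y(\omega'')$, and after a right step it is
$f(y(\omega'),y(\omega''))$. By (\ref{sym}) and induction, $y(\omega)$ has the
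distribution of $c\,y_i(\xi)$ when the input is $c$.

In the exact version, we also have Bayes' formula
\begin{equation}
e^{\rho(y(\omega))}=W_\xi(\omega\mid1)\,/\,W_\xi(\omega\mid{-1}). \label{bayes}
\end{equation}
Indeed, (\ref{bayes}) says that $W_\xi(\omega\mid c)$, as a function of $c$, is
proportional to $1+c\,y(\omega)$. This is true for BSC$(p)$, and both steps
preserve it because
\begin{align*}
\textstyle\frac12\sum_{u=\pm1}(1+uy')(1+uvy'')&=1+v\,y'y'',\\
(1+uy')(1+uy'')&=(1+y'y'')\bigl(1+uf(y',y'')\bigr).
\end{align*}

The following construction is the main step of the proof.

\begin{lemma}\label{votes}
Let $\xi$ have $a$ left steps and $b$ right steps, and put $N=2^b$ and
$t=\theta^{2^a}$. There is a randomized map from the output $\omega$ of $W_\xi$
to a list of votes $\bz\in\{\pm1\}^N$ such that:

{\rm(i)} given the input $c$, the votes are independent and have mean $ct$;

{\rm(ii)} in the simplified version,
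$\E[z_1+\dots+z_N\mid\omega]=N\,y(\omega)$.
\end{lemma}

\begin{proof}
For the empty path, the single vote is $\omega$. Suppose that the map is
defined for $\xi$, and add one step. Apply the map independently to $\omega'$
and $\omega''$ to obtain two lists $\bz'$ and $\bz''$.

For a right step, join the two lists. The $2N$ votes are independent with mean
$ut$, and their average is the half-sum of the two former averages. This gives
(i) and (ii).

For a left step, choose a uniformly random shift $s$ modulo $N$ and put
\[
z_j=z'_j\,z''_{j+s}.
\]
Given $v$, $u$, and $s$, these products have no factor in common. They are
independent signs with mean $(ut)(uvt)=vt^2$. This distribution does not
involve $u$ or $s$, which gives (i). Averaging over $s$ turns the average of
the list $\bz$ into the product of the averages of $\bz'$ and $\bz''$. These
two are independent given $\omega$, which gives (ii).
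\end{proof}

By convexity, both decoders now obey the Chernoff bound of a majority vote.

\begin{lemma}\label{moment}
In either version, with $N$ and $t$ as above, there is a number
$\lambda=\lambda(\xi)>0$ such that
\[
\E\,e^{-\lambda\rho(y_i(\xi))}\le(1-t^2)^{N/2}.
\]
\end{lemma}

\begin{proof}
In the exact version, take $\lambda=1/2$. Let $T(\bz\mid\omega)$ be the
transition probabilities of the map in Lemma \ref{votes}. By (\ref{bayes}), the
Cauchy-Schwarz inequality in $\omega$, and (i), the expectation equals
\begin{align*}
\sum_{\bz}\sum_\omega T(\bz\mid\omega)
\sqrt{W_\xi(\omega\mid1)\,W_\xi(\omega\mid{-1})}
&\le\sum_{\bz}\sqrt{\Pr(\bz\mid1)\Pr(\bz\mid{-1})}\\
&=(1-t^2)^{N/2}.
\end{align*}
In the simplified version, take $\lambda=N\mu$, where $\tanh\mu=t$, and send
the input $1$. By (ii), Jensen's inequality, and (i),
\[
\E\,e^{-\mu Ny(\omega)}\le\E\,e^{-\mu(z_1+\dots+z_N)}
=(\cosh\mu-t\sinh\mu)^N=(1-t^2)^{N/2}.\qedhere
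\]
\end{proof}

A right step halves the distance of the code but doubles the number of votes.
Every test set therefore collects at least $d$ votes, and one bound serves all
paths.

\begin{theo}\label{bound}
Let $1\le r<m$, $0<p<1/2$, and $\theta=1-2p$. On {\rm BSC}$(p)$, either version
of $\Phi_r^m$ leaves the error pattern uncorrected with probability at most
\[
2n\,(1-\theta^{2^r})^{d/2}\le 2n\exp(-d\,\theta^{2^r}/2).
\]
\end{theo}

\begin{proof}
Fix a pair $(\xi,S)$. By (\ref{ab}), $t^2\ge\theta^{2^r}$ and $N|S|\ge d$.
Markov's inequality, independence, and Lemma \ref{moment} give
\[
\Pr\Bigl\{\sum_{i\in S}\rho(y_i(\xi))\le0\Bigr\}
\le(1-t^2)^{N|S|/2}\le(1-\theta^{2^r})^{d/2}.
\]
Now add over the fewer than $2n$ pairs and apply Lemma \ref{genie}.
\end{proof}

To pass to patterns of a given weight $w$, where $0<w<n/2$, take $p=w/n$.
Stirling's bound \cite[Chapter 10, Lemma 7]{MS} states that
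$\binom{n}{w}p^w(1-p)^{n-w}\ge(8w(1-p))^{-1/2}$. All patterns of weight $w$ are
equally likely on BSC$(p)$. Hence, for any set $A$ of patterns,
\begin{equation}
\frac{|\{\be\in A:\ \be\text{ has weight }w\}|}{\binom{n}{w}}
\le\sqrt{8w}\;\Pr(A). \label{weight}
\end{equation}
This brings us to the theorem of \cite{d99,ds}.

\begin{theo}\label{main}
Let $m\to\infty$ and $k/n\to R\in(0,1)$. Uniformly over the weights
\[
1\le w\le d(\ln d-\ln 2m)/2,
\]
algorithm $\Phi_r^m$ corrects all but a vanishing fraction of the patterns of
weight $w$. This holds for the simplified version, and for the exact version
run with $p=w/n$. In particular, $\Phi_r^m$ achieves the threshold
$(d\ln d)/2$, which is $\ln d$ times the bounded-distance threshold $d/2$ and
twice the majority threshold $(d\ln d)/4$.
\end{theo}

\begin{proof}
The rate $k/n$ is the probability of at most $r$ heads in $m$ fair tosses. So
$r/m\to1/2$ by the law of large numbers, and $d=2^{m/2+o(m)}$. In particular,
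$w/n\to0$ and $w^2/(nd)\to0$. Take $\theta=1-2w/n$. Since $2^r=n/d$ and
$\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$,
\[
d\,\theta^{2^r}\ge d\exp\Bigl(-\frac{2w}{d}-\frac{4w^2}{nd}\Bigr)
\ge 2m\,(1-o(1)).
\]
By (\ref{weight}) and Theorem \ref{bound}, the uncorrected fraction is at most
\[
\sqrt{8w}\cdot2n\,e^{-m+o(m)}\le\bigl(2^{5/4}/e\bigr)^{m}e^{o(m)}\to0 .
\]
Finally, $\ln 2m=o(\ln d)$, so for every fixed $\epsilon>0$ our range
eventually includes all positive weights up to $(1-\epsilon)(d\ln d)/2$.
\end{proof}

\section{Extensions}

\subparagraph{1. The threshold is exact}

The definition in \cite{ds} asks only for achievability. A converse follows by
looking at the first decision and using H\"older's inequality, as in Arimoto's
strong converse \cite{arim}.

\begin{theo}
Let $m\to\infty$ and $k/n\to R\in(0,1)$. If $d(\ln d-1)/2\le w\le d\ln d$, then
either version of $\Phi_r^m$ corrects only a vanishing fraction of the patterns
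of weight $w$.
\end{theo}

\begin{proof}
The first end path $\xi$ consists of $r-1$ left steps. Its code has length $2d$
and contains $4d$ words. Fix a rule for ties, and send a uniformly random
codeword $\bc$ over BSC$(w/n)$. Then $\bc(\xi)$ is uniform, and the first
decision is a function of $\bc(\xi)\bz$, where the $2d$ signs $z_i$ are
independent with mean $t=\theta^{2^{r-1}}$. Here $dt^2\le d\,e^{-2w/d}\le e$.

If $\bz$ were uniform, this decision would be right with probability $1/(4d)$.
The true distribution of $\bz$ has density $\prod_i(1+tz_i)$ with respect to
the uniform one, under which this density has third moment $(1+3t^2)^{2d}$. By
H\"older's inequality, the decision is right with probability at most
\[
(4d)^{-2/3}(1+3t^2)^{2d/3}\le(4d)^{-2/3}e^{2e}.
\]
The decision is right whenever $\be$ is corrected. By (\ref{weight}), the
corrected fraction is $O(w^{1/2}d^{-2/3})$, which tends to zero.
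\end{proof}

\subparagraph{2. One exact decoder for all weights}

The exact recalculations can also be used without knowing $p$. Start them from
$\by=\tau\bx$ and let $\tau\to0^+$, with $m$ and $r$ fixed. By induction along a
path $\xi$ with $a$ left steps,
\[
y_i^{\rm exact}(\xi)=\kappa(\xi)\,\tau^{2^a}
\bigl(y_i^{\rm simplified}(\xi)+o(1)\bigr),
\]
where the factor $\kappa$ starts at $1$, is squared by a left step, and is
doubled by a right step. Also, $\ln\frac{1+y}{1-y}=2y+O(y^3)$. There are
finitely many patterns, so for some $\tau=\tau(m,r)>0$ every pattern that
satisfies (\ref{good}) in the simplified version satisfies it in the exact one.
Our proofs bound the probability that (\ref{good}) fails. Thus Theorems
\ref{bound} and \ref{main} hold for this single decoder, simultaneously for all
$p$ and $w$ in their ranges.

\subparagraph{3. Codes of fixed order}

Theorem \ref{bound} makes no assumption on the rate. For fixed $r$ and a
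constant $\gamma>\ln4$, take $\theta=(\gamma m/d)^{1/2^r}$. The block error
probability on BSC$((1-\theta)/2)$ is then at most
$2^{m+1}e^{-\gamma m/2}\to0$. This recovers the statement of
\cite[Corollary 3]{d04} for $\Phi_r^m$, with the same constant.

\section{Conclusion}

The threshold $(d\ln d)/2$ has a simple explanation. Each comparison made at an
end node obeys the Chernoff bound for a majority of $d$ independent votes of
mean $\theta^{2^{r-1}}$, whatever the order of the steps that led to the node.
Fewer than $2n$ comparisons matter, so decoding succeeds once
$d\,\theta^{2^r}\approx d\,e^{-2w/d}$ exceeds a constant multiple of $m$. For
codes of fixed rate, our two bounds place the transition between the weights
$d(\ln d-\ln2m)/2$ and $d(\ln d-1)/2$. We have not tried to locate it more
precisely within this interval.

\end{document}
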